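# A Toeplitz proof of the De Cock–De Moor Lyapunov identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real square matrix and $A_2=A+vw^\top$ a real rank-one update. Suppose that no two eigenvalues of these matrices, equal or not, have product $1$, and let $P,Q,R$ solve the associated Lyapunov and Sylvester equations. We give a short proof that, if $P$ and $Q$ are nonsingular, then so is $I+PQ$, and $P^{-1}RQ^{-1}R^\top$ is similar to $(I+PQ)^{-1}$. This contains the conjecture of De Cock and De Moor, proved in 2026 by Gillberg and Löfberg and by Humpherys. In observer coordinates, $Q$ is Toeplitz, and reversing the columns of $R$ gives a polynomial $F$ in $A$. One block multiplication then shows that $F(P+Q^{-1})F^\top$ solves the equation for $P$, and the result follows by uniqueness. The proof uses no diagonalization, no determinant identity, and no passage from generic to general data.

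## 1. Introduction

Can the angles between two subspaces be found from their two Gramians, without the cross Gramian that records their relative position? De Cock and De Moor met such a pair of subspaces in stochastic subspace identification. One comes from the controllability matrix of a scalar model, and the other from the observability matrix of the inverse model. Writing $P,Q$ for the Gramians and $R$ for the cross Gramian, they conjectured that

$$
P^{-1}RQ^{-1}R^\top\qquad\text{and}\qquad (I+PQ)^{-1} \tag{1}
$$

have the same eigenvalues, even when the model is unstable and $P,Q,R$ are merely the unique solutions of their matrix equations. The conjecture became Problem 9.1 of Blondel and Megretski (2004).

The stable, minimum-phase case follows from the canonical-correlation results of De Cock (2002). Gillberg and Löfberg (2026) proved the general statement by evaluating a rational kernel in modal coordinates on an open set of data, and then extending the result by polynomial continuation. Another proof is due to Humpherys (2026).

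The proof below treats all admissible data at once. It rests on the fact that a symmetric Toeplitz matrix is unchanged when its rows and columns are both reversed. In observer coordinates, let $F$ be $R$ with its columns reversed. Reversal in dimensions $n$ and $n+1$, together with uniqueness of $P$, gives

$$
RQ^{-1}R^\top=FQ^{-1}F^\top,\qquad P=F(P+Q^{-1})F^\top .
$$

The similarity of the matrices (1) can be read off from these two relations. In modal coordinates they are the central identity of Gillberg and Löfberg. The contribution of this paper is their direct derivation.

Section 2 states the theorem, and Sections 3–5 contain the whole proof. Sections 6 and 7 recover the explicit similarity and the determinant identity of Gillberg and Löfberg. Section 8 gives an example and a comparison with earlier work.

## 2. Statement

Let $n\ge1$, $A\in\mathbb R^{n\times n}$, $v,w\in\mathbb R^n$ and $A_2=A+vw^\top$. Write $\sigma(\cdot)$ for the complex eigenvalues with their algebraic multiplicities. The standing assumption is

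$$
\mu\nu\neq1\quad\text{for all }\mu,\nu\in\sigma(A)\cup\sigma(A_2),\text{ including }\mu=\nu. \tag{2}
$$

A linear map $X\mapsto X-UXV$ has the eigenvalues $1-\mu\nu$, where $\mu\in\sigma(U)$ and $\nu\in\sigma(V)$. Under (2), each of the equations

$$
P=APA^\top+vv^\top, \tag{3}
$$

$$
Q=A_2^\top QA_2+ww^\top, \tag{4}
$$

$$
R=ARA_2+vw^\top \tag{5}
$$

therefore has exactly one solution. Transposing (3) and (4) shows that $P$ and $Q$ are symmetric.

**Theorem 1 (De Cock–De Moor identity).** *Assume (2), and suppose that $P$ and $Q$ are nonsingular. Then $I+PQ$ is nonsingular, and $P^{-1}RQ^{-1}R^\top$ is similar to $(I+PQ)^{-1}$. In particular,*

$$
\sigma\bigl(P^{-1}RQ^{-1}R^\top\bigr)=\sigma\bigl((I+PQ)^{-1}\bigr).
$$

Problem 9.1 and the main theorem of Gillberg and Löfberg (2026, Theorem 3) assert the last equality under the additional hypothesis that $I+PQ$ is nonsingular.

## 3. Change of state coordinates

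For a nonsingular real matrix $S$, replace $(A,v,w)$ by $(S^{-1}AS,\,S^{-1}v,\,S^\top w)$. Substitution in (3)–(5) shows that $A_2,P,Q,R$ become

$$
S^{-1}A_2S,\qquad S^{-1}PS^{-\top},\qquad S^\top QS,\qquad S^{-1}RS .
$$

Hence $P^{-1}RQ^{-1}R^\top$ becomes $S^\top(P^{-1}RQ^{-1}R^\top)S^{-\top}$, and $I+PQ$ becomes $S^{-1}(I+PQ)S$. Theorem 1 may thus be proved in any coordinates.

We choose the observer form. Let $\mathcal O$ be the matrix with rows $w^\top,w^\top A_2,\dots,w^\top A_2^{n-1}$, and call $(A_2,w)$ *observable* if $\mathcal O$ is nonsingular. The next lemma is standard (Hautus, 1969; Kailath, 1980), and its proof is included for completeness.

**Lemma 2 (Observer form).** *Assume (2). If $Q$ is nonsingular, then $(A_2,w)$ is observable. If $(A_2,w)$ is observable, there are coordinates in which*

$$
w=e_n,\qquad A_2e_j=e_{j+1}\quad(1\le j<n), \tag{6}
$$

*where $e_1,\dots,e_n$ is the standard basis.*

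*Proof.* Suppose that $\mathcal O$ is singular. Its kernel in $\mathbb C^n$ is $A_2$-invariant by the Cayley–Hamilton theorem, so there is $\xi\ne0$ with $A_2\xi=\mu\xi$ and $w^\top\xi=0$. Equation (4) gives $(I-\mu A_2^\top)Q\xi=0$, and (2) gives $Q\xi=0$. Thus $Q$ is singular.

If $\mathcal O$ is nonsingular, solve $\mathcal Ox=e_n$ and take $S=[x,A_2x,\dots,A_2^{n-1}x]$. The entries $w^\top A_2^{i+j-2}x$ of $\mathcal OS$ are $0$ above the antidiagonal and $1$ on it, so $S$ is nonsingular. Finally, $S^\top w=e_n$ and $A_2Se_j=Se_{j+1}$ for $j<n$. ∎

## 4. The Toeplitz step

Assume (6) and put $c=A_2e_n$. Then one nonsingular matrix of order $n+1$ has the two partitions

$$
M=\begin{pmatrix}I&c\\0&1\end{pmatrix}
 =\begin{pmatrix}e_1&A_2\\0&w^\top\end{pmatrix}. \tag{7}
$$

Define

$$
T=M^\top\begin{pmatrix}Q&0\\0&1\end{pmatrix}M,\qquad
K=[\,I,\ -v\,]M,\qquad L=[\,AR,\ v\,]M. \tag{8}
$$

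Let $J$ denote the reversal matrix, with ones on the antidiagonal and zeros elsewhere, of order $n$ or $n+1$ as the context requires. Note that $J=J^\top=J^{-1}$.

**Lemma 3 (Reversal).** *Assume (2) and (6).*

1. *$JTJ=T$ and $JQJ=Q$.*
2. *The matrix $F=RJ$ commutes with $A$, and $FK=LJ$.*

*Proof.* Compute the products (8) with each partition in (7), writing $\ast$ for entries that are not needed. The first partition gives

$$
T=\begin{pmatrix}Q&\ast\\ \ast&\ast\end{pmatrix},\qquad K=[\,I,\ \ast\,],\qquad L=[\,AR,\ \ast\,].
$$

By (4), $A=A_2-vw^\top$ and (5), respectively, the second gives

$$
T=\begin{pmatrix}\ast&\ast\\ \ast&Q\end{pmatrix},\qquad K=[\,\ast,\ A\,],\qquad L=[\,\ast,\ R\,].
$$

Thus $T_{ij}=Q_{ij}=T_{i+1,j+1}$ for $i,j\le n$. Since $T$ is symmetric, the entries of $T$ and $Q$ depend only on $|i-j|$. This proves part 1.

In the same way, each column of $K$ after the first is $A$ times its left neighbour, and each column of $L$ before the last is $A$ times its right neighbour. With $r=Re_n$, this says that

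$$
K=[\,e_1,Ae_1,\dots,A^ne_1\,],\qquad LJ=[\,r,Ar,\dots,A^nr\,]. \tag{9}
$$

In particular, $e_j=A^{j-1}e_1$ for $j\le n$. The matrix $F=\sum_{j=1}^n r_jA^{j-1}$ therefore maps $e_1$ to $r$. It commutes with $A$, so (9) gives $FK=LJ$. The first $n$ columns of this equality read $F=RJ$. ∎

## 5. Two congruences and the theorem

**Proposition 4.** *Assume (2) and (6), and let $Q$ be nonsingular. Then $F=RJ$ satisfies*

$$
\boxed{\,RQ^{-1}R^\top=FQ^{-1}F^\top,\qquad P=F(P+Q^{-1})F^\top.\,} \tag{10}
$$

*Proof.* The first relation follows from $JQ^{-1}J=Q^{-1}$. Likewise, $FK=LJ$ and $JT^{-1}J=T^{-1}$ give

$$
FKT^{-1}K^\top F^\top=LT^{-1}L^\top .
$$

Since $MT^{-1}M^\top=\operatorname{diag}(Q^{-1},1)$, the definitions (8) turn this into

$$
F(Q^{-1}+vv^\top)F^\top=ARQ^{-1}R^\top A^\top+vv^\top . \tag{11}
$$

Put $X=F(P+Q^{-1})F^\top$. Using (3), then (11) and $FA=AF$, and finally the first relation, we obtain

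$$
\begin{aligned}
X&=FAPA^\top F^\top+F(Q^{-1}+vv^\top)F^\top\\
 &=A\bigl(FPF^\top+RQ^{-1}R^\top\bigr)A^\top+vv^\top\\
 &=AXA^\top+vv^\top .
\end{aligned}
$$

The solution of (3) is unique, so $X=P$. ∎

*Proof of Theorem 1.* By Section 3 we may assume (6). With $G=Q^{-1}F^\top$, the relations (10) read

$$
RQ^{-1}R^\top=FG,\qquad P=F(I+PQ)G .
$$

As $P$ is nonsingular, so are its three square factors, and

$$
P^{-1}RQ^{-1}R^\top=G^{-1}(I+PQ)^{-1}G. \qquad∎
$$

## 6. The similarity in the original coordinates

The proof did not require a formula for $F$ in terms of the data. Such a formula links (10) to the work of Gillberg and Löfberg. Following their notation, set

$$
\chi(z)=\det(zI-A_2),\qquad \chi^*(z)=\det(I-zA_2),\qquad B=b(A)=\chi(A)\chi^*(A)^{-1}.
$$

The eigenvalues of $\chi^*(A)$ are the products $\prod_{\nu\in\sigma(A_2)}(1-\mu\nu)$ with $\mu\in\sigma(A)$, so the inverse exists by (2).

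**Proposition 5.** *Assume (2), and let $Q$ be nonsingular. Then, in any coordinates,*

$$
RQ^{-1}R^\top=BQ^{-1}B^\top=P-BPB^\top . \tag{12}
$$

*If $P$ is also nonsingular, then $A$ and $A_2$ have no common eigenvalue, and $Z=B^{-1}P$ satisfies*

$$
Z\bigl(P^{-1}RQ^{-1}R^\top\bigr)Z^{-1}=(I+PQ)^{-1}.
$$

*Proof.* A change of coordinates transforms every term of (12) by $Y\mapsto S^{-1}YS^{-\top}$, so it suffices to prove (12) under (6). Then $A_2$ is a companion matrix, and $p=\binom{-c}{1}$ lists the coefficients of $\chi$ in ascending order. Since $Mp=\binom01$, we have $Kp=-v$ and $Lp=v$. By (9), these equalities are

$$
\chi(A)e_1=-v,\qquad \chi^*(A)Fe_1=v .
$$

The matrix $\chi(A)+\chi^*(A)F$ thus annihilates $e_1$. It commutes with $A$, so it annihilates every $e_j=A^{j-1}e_1$. Hence $F=-B$, and (12) is (10).

Now return to arbitrary coordinates and let $P$ be nonsingular. By (12), $P=B(I+PQ)Q^{-1}B^\top$. So $B$, and with it $\chi(A)$, is nonsingular, which means that the two spectra are disjoint. Finally,

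$$
ZP^{-1}RQ^{-1}R^\top=Q^{-1}B^\top=(I+PQ)^{-1}Z. \qquad∎
$$

Gillberg and Löfberg (2026, Proposition 12) obtain this $Z$ with disjointness of the spectra as a further hypothesis. Proposition 5 shows that the hypothesis holds automatically.

## 7. Singular data

The same argument covers singular $P$ or $Q$, again without continuation.

**Corollary 6 (Determinant identity).** *Under (2) alone, for every scalar $\lambda$,*

$$
\det(I+PQ)\,\det\begin{pmatrix}\lambda P&R\\R^\top&Q\end{pmatrix}
=\det P\,\det Q\,\det\bigl(\lambda(I+PQ)-I\bigr). \tag{13}
$$

*In particular, $\det(R)^2\det(I+PQ)=\det P\,\det Q$.*

*Proof.* Suppose first that $(A_2,w)$ is not observable. The vector $\xi$ in the proof of Lemma 2 satisfies $Q\xi=0$. By (5) it also satisfies $(I-\mu A)R\xi=0$, so $R\xi=0$ by (2). Both sides of (13) then vanish.

Otherwise we may assume (6), since the two sides of (13) do not depend on the coordinates. We claim that $Q$ is nonsingular. By (7) and (8), $\ker T$ consists of the vectors $\binom{\eta}{0}$ with $Q\eta=0$. If $Q\xi=0$, then Lemma 3 gives $QJ\xi=0$ and

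$$
\binom{0}{\xi}=J\binom{J\xi}{0}\in\ker T .
$$

So $\xi$ has last entry zero, and shifting its entries down one place gives another vector of $\ker Q$. Repeating this step shows that $\xi=0$, which proves the claim.

Proposition 4 now applies. With $G=Q^{-1}F^\top$ it gives

$$
\lambda P-RQ^{-1}R^\top=F\bigl(\lambda(I+PQ)-I\bigr)G,\qquad P=F(I+PQ)G .
$$

The block determinant in (13) equals $\det Q\,\det(\lambda P-RQ^{-1}R^\top)$, so taking determinants proves (13). The last assertion is the case $\lambda=0$. ∎

That last assertion is Corollary 11 of Gillberg and Löfberg (2026).

## 8. Remarks

**Remark 7 (An entrywise form).** Under the hypotheses of Theorem 1 and in the coordinates (6), we have $R=FJ$ and $Q^{-1}R^\top=JG$. Therefore

$$
Q^{-1}R^\top P^{-1}R=J(I+PQ)^{-1}J .
$$

The left side is thus $(I+PQ)^{-1}$ rotated by a half-turn. For an unstable example with defective $A$, take $A=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, $v=(2,2)^\top$ and $w=e_2$. Then

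$$
P=\begin{pmatrix}4&4\\4&8\end{pmatrix},\qquad
Q=\frac19\begin{pmatrix}1&-2\\-2&1\end{pmatrix},\qquad
R=\begin{pmatrix}0&2\\2&6\end{pmatrix},\qquad F=2I+6A,
$$

and

$$
Q^{-1}R^\top P^{-1}R=-\begin{pmatrix}15&36\\12&27\end{pmatrix},\qquad
(I+PQ)^{-1}=-\begin{pmatrix}27&12\\36&15\end{pmatrix}.
$$

**Remark 8 (Rank-one scope).** Both parts of Lemma 3 depend on the update having rank one. A symmetric block Toeplitz matrix need not be invariant under block reversal. Also, a single polynomial in $A$ cannot in general carry several given vectors to prescribed images. This is consistent with the higher-rank counterexamples mentioned in Problem 9.1.

**Remark 9 (Relation to previous work).** The closest earlier work is Gillberg and Löfberg (2026). They found the modal form of (12) and the similarity $b(A)^{-1}P$, and they saw that (12) implies the spectral identity. Their proof constructs an open set of data around an interlacing example and diagonalizes $A$ there. It then derives a rational kernel from a determinant factorization and evaluates it at the eigenvalues and their reciprocals. Continuation covers the remaining data. Here these steps are replaced by the observer form, Lemma 3 and Proposition 4, and none of their results is used.

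Humpherys (2026) gives a proof in two stages and also treats a normal form and indefinite angles. Only excerpts of that paper were available for this work. We therefore make no step-by-step comparison with it, and we claim no priority for the refinements of the conjecture in Theorem 1 and Proposition 5.

The individual tools used here are classical. The Toeplitz structure of a Gramian in companion coordinates is familiar from the covariances of autoregressive processes. Partitioning a Toeplitz matrix in two ways and applying reversal to its inverse is the device behind the algorithm of Trench (1964) and the Gohberg–Semencul formula; see Kailath, Vieira and Morf (1978). Equation (11) applies this device between the two Krylov matrices (9), which come from the rank-one update and from the equation for $R$.

## 9. Conclusion

Under (2), with $P$ and $Q$ nonsingular, the De Cock–De Moor identity follows from three shift structures in observer coordinates. The equation for $Q$ gives a Toeplitz matrix, the rank-one update gives a Krylov matrix, and the equation for $R$ gives a Krylov matrix in reverse order. Reversal fixes the first and matches the other two up to a polynomial in $A$. Uniqueness of $P$ then yields the similarity of the matrices (1).
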